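\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ax}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof Of $k$-Means Probabilistic Poverty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\l}opotek showed, by a one-dimensional example, that randomly initialized
$k$-means is not \emph{probabilistically $k$-rich} for $k\ge4$.
We give a short proof that uses two fixed seedings, treats all $k\ge 4$ at
once, and needs no case analysis of the distances.
\end{abstract}

\section{Introduction}

A clustering function is $k$-rich if every partition into $k$ clusters becomes
its output under a suitable choice of distances, a notion that goes back to
Kleinberg \cite{Kleinberg}. For randomized algorithms, Ackerman, Ben-David and
Loker \cite{ABL} use the following variant, \emph{probabilistic $k$-richness}.

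\begin{ax}\label{ax:rich}
Whenever $\Gamma$ is a partition of a finite set into $k$ clusters and
$\epsilon>0$, some distance function $d$ on that set makes the algorithm output
$\Gamma$ with probability greater than $1-\epsilon$.
\end{ax}

The algorithm $k$-means-random draws $k$ distinct data points uniformly at
random as its initial centres (seeds). It then alternately assigns each point
to the nearest centre and moves each centre to the mean of its cluster, until
the clustering stops changing. K{\l}opotek \cite{Note} (see also \cite{Poor})
proved that it lacks Property~\ref{ax:rich}. We keep the setting of
\cite{Note} throughout. Ties are broken at random, and the data are
one-dimensional, so $d$ ranges over all placements of the objects at distinct
points of the real line. Placements in higher dimension are treated neither
there nor here.

The proof in \cite{Note} divides the possible distances into many nested cases,
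chooses seeds for each case and follows the resulting iterations, first for
$k=4$ and then for $k>4$. From it we take the target partition into pairs and
the reduction to one bad seeding. The clusterings of Section~\ref{sec:B}, and
several of the inequalities attached to them, also occur among its cases.
What removes the cases is the fact that on the line a $k$-means iteration
preserves order. Iterating an order-preserving map from the least or greatest
element is a standard device, which has been applied to interval partitions in
the theory of cheap-talk games \cite{GKLOS}; see also \cite{Olszewski}.
No result of these papers is assumed below.

Let the data be $x_1<\dots<x_{2k}$. The \emph{left run} of the algorithm has the
$k$ leftmost points as seeds and gives every tied point to the centre on its
right. The \emph{right run} is its mirror image: it has the $k$ rightmost
points as seeds and resolves ties to the left.

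A \emph{division} is a partition of the data into $k$ non-empty blocks of
consecutive points. We identify it with its vector of \emph{cuts}
$c=(c_1,\dots,c_{k-1})$, where $c_i$ is the number of points in the first $i$
blocks, and we compare such vectors coordinatewise. The division into
neighbouring pairs is $\Gamma_0=(2,4,\dots,2k-2)$.

\begin{theorem}[K{\l}opotek]\label{th:main}
For every $k\ge4$, $k$-means-random fails to be probabilistically $k$-rich.
\end{theorem}

\begin{proof}
Let $\Gamma$ partition $2k$ objects into pairs, and place the objects on the
line in any way. By Lemma~\ref{le:runs}(a) both runs return divisions, so they
can return $\Gamma$ only if $\Gamma=\Gamma_0$. By Lemma~\ref{le:two}, therefore,
one of them does not return $\Gamma$. That run makes at most $k^2$ assignment
steps, each with at most $k-1$ two-way ties. The algorithm thus follows it with
probability at least $\binom{2k}{k}^{-1}2^{-k^3}$. This number does not depend
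on the distances, and Property~\ref{ax:rich} fails when $\epsilon$ equals it.
\end{proof}

\begin{lemma}\label{le:runs}
\begin{enumerate}
\item[(a)] Both runs pass only through divisions and stop after at most $k^2$
assignment steps.
\item[(b)] If the left run returns $\Gamma_0$, then every division
$c\le\Gamma_0$ other than $\Gamma_0$ has a cut $c_i<2i$ such that the first
point of block $i+1$ is strictly nearer to the mean of block $i$ than to the
mean of its own block.
\item[(c)] If the right run returns $\Gamma_0$, then every division
$c\ge\Gamma_0$ other than $\Gamma_0$ has a cut $c_i>2i$ such that the last
point of block $i$ is strictly nearer to the mean of block $i+1$ than to the
mean of its own block.
\end{enumerate}
\end{lemma}

\begin{proof}
Given in Section~\ref{sec:A}.
\end{proof}

\begin{lemma}\label{le:two}
For $k\ge4$ and any $x_1<\dots<x_{2k}$, the left run and the right run do not
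both return $\Gamma_0$.
\end{lemma}

\begin{proof}
Given in Section~\ref{sec:B}.
\end{proof}

\section{Proof of Lemma \ref{le:runs}}\label{sec:A}

By reflection it is enough to treat the left run. For a division $c$, let
$h_i(c)$ be the midpoint between the means of blocks $i$ and $i+1$. One
iteration, with ties resolved to the right, replaces the cuts $c$ by
\[
  T(c)_i=\#\{j: x_j<h_i(c)\}.
\]
Moving either end of a block to the right cannot decrease its mean. Hence, for
divisions $c$ and $c'$,
\begin{equation}\label{eq:mono}
  c\le c' \quad\Longrightarrow\quad h_i(c)\le h_i(c')\ \text{for all } i
  \quad\Longrightarrow\quad T(c)\le T(c').
\end{equation}

(a) The first assignment gives $c^0=(1,2,\dots,k-1)$, the least of all
divisions. For $i<k$ its block $i$ is $\{x_i\}$, so $x_i<h_i(c^0)$, that is,
$c^0\le T(c^0)$.

Suppose that a division $c$ satisfies $c\le T(c)$, so that no point passes to a
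cluster further right. The last point of a block does not pass to the left
either, because it lies at or to the right of that block's mean. So no cluster
becomes empty, $T(c)$ is a division, and $T(c)\le T(T(c))$ by \eqref{eq:mono}.
By induction the left run is a chain of divisions $c^0\le c^1\le\cdots$.
Since cut $i$ stays between $i$ and $k+i$, the clustering changes at most
$k(k-1)$ times. With the first and the last assignment, this makes at most
$k(k-1)+2\le k^2$ steps.

(b) The chain begins with $c^0\le c$ and ends with $\Gamma_0\not\le c$. Take the
last $t$ with $c^t\le c$. Then $c_i<c^{t+1}_i\le 2i$ for some $i$. The
definition of $T$ and \eqref{eq:mono} give
\[
  x_{c_i+1}<h_i(c^t)\le h_i(c),
\]
which is the assertion. \qed

\section{Proof of Lemma \ref{le:two}}\label{sec:B}

Suppose that both runs return $\Gamma_0$. Name the gaps among the first eight
points
\[
  a_i=x_{2i}-x_{2i-1}\quad(1\le i\le4),\qquad
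  p_i=x_{2i+1}-x_{2i}\quad(1\le i\le3).
\]
We apply Lemma~\ref{le:runs}(b) and (c) only to divisions that regroup these
eight points into four blocks and leave all later pairs intact. The conditions
obtained involve only $x_1,\dots,x_8$, and reflecting these eight points
exchanges the conditions from (b) with those from (c). In showing that they are
contradictory we may therefore assume $a_3\le a_2$.

We say that the point supplied by (b) or (c) \emph{defects}. In the figures,
brackets enclose the blocks, and \texttt{?} marks the points that can be the
defector. A point that is alone in its block cannot defect, since it equals its
own mean.

\subsection{Block sizes $1,3$ and $3,1$}

For $i=1,2,3$, regroup pairs $i$ and $i+1$ into a single point and a triple, as
drawn here for $i=1$.
\begin{verbatim}
 x1       x2       x3       x4       x5       x6       x7       x8
[o]--a1--[? --p1-- o --a2-- o]--p2--[o --a3-- o]--p3--[o --a4-- o]
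\end{verbatim}
By (b), $x_{2i}$ defects, so $a_i<(2p_i+a_{i+1})/3$. For a triple followed by a
single point, (c) gives in the same way $a_{i+1}<(2p_i+a_i)/3$. Thus
$M=\max(a_i,a_{i+1})$ satisfies $3M<2p_i+M$, and so
\begin{equation}\label{eq:gaps}
  a_i<p_i \quad\text{and}\quad a_{i+1}<p_i \qquad(i=1,2,3).
\end{equation}

\subsection{Block sizes $1,1,4,2$}

\begin{verbatim}
 x1       x2       x3       x4       x5       x6       x7       x8
[o]--a1--[o]--p1--[? --a2-- o --p2-- o --a3-- o]--p3--[o --a4-- o]
\end{verbatim}
The third cut agrees with $\Gamma_0$, so by (b) the defector is $x_3$:
\begin{equation}\label{eq:four}
  p_1<(3a_2+2p_2+a_3)/4.
\end{equation}

\subsection{Block sizes $3,3,1,1$}

\begin{verbatim}
 x1       x2       x3       x4       x5       x6       x7       x8
[o --a1-- o --p1-- ?]--a2--[o --p2-- o --a3-- ?]--p3--[o]--a4--[o]
\end{verbatim}
By (c), $x_3$ or $x_6$ defects. The distance from $x_3$ to its own mean is
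$(a_1+2p_1)/3$, which is less than $p_1$ by \eqref{eq:gaps}. Its distance to the
next mean is $(3a_2+2p_2+a_3)/3$, which exceeds $p_1$ by \eqref{eq:four}.
So $x_6$ defects, and with \eqref{eq:gaps} we get
\begin{equation}\label{eq:three}
  p_3<(p_2+2a_3)/3<p_2.
\end{equation}

\subsection{Block sizes $1,1,2,4$}

\begin{verbatim}
 x1       x2       x3       x4       x5       x6       x7       x8
[o]--a1--[o]--p1--[? --a2-- o]--p2--[? --a3-- o --p3-- o --a4-- o]
\end{verbatim}
By (b), $x_3$ or $x_5$ defects. It is not $x_3$, because $a_2/2<p_1$. Hence
\[
  p_2+a_2/2<(3a_3+2p_3+a_4)/4 .
\]
As $a_3\le a_2$, this gives
\[
  4p_2<a_3+2p_3+a_4 .
\]
But $a_3<p_2$ and $a_4<p_3<p_2$ by \eqref{eq:gaps} and \eqref{eq:three}, so the
right-hand side is less than $4p_2$, a contradiction. \qed

\end{document}
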